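\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\ITEM}{\texttt{Prox-ITEM}}
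\newcommand{\RLM}{\texttt{Prox-RLM}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Randomization beats every deterministic first-order method\\
for composite optimization with few degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing \(f+g\) on \(\R^d\), where \(f\) is smooth and
\(\mu\)-strongly convex with condition number \(\kappa\), and \(g\) is convex.
The terms are accessed through exact gradient and proximal oracles that also
return function values. Suppose that the proximal operator of \(g/\mu\) has
divergence at most a known \(D\in[1,\sqrt\kappa]\). We give a randomized method
that converges linearly in expectation and reaches any fixed relative accuracy
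with \(\tO(\kappa^{5/12}D^{1/6})\) calls to the two oracles together, whatever
the dimension. In high dimension, every deterministic method needs
\(\Omega(\sqrt{\kappa/\log\kappa})\) calls, already for \(D=1\). Thus
randomization gives a polynomial speedup for a convex problem with only two
exact oracles. With more proximal calls, the number of gradient calls drops to
\(\tO((\kappa D)^{1/3})\), which is optimal up to logarithmic factors. A similar
separation holds for smooth convex minimization over polytopes with \(T+1\)
vertices given by a projection oracle: after \(T\) calls, the worst-case error is
\(\Omega(T^{-2})\) for deterministic methods in high dimension, and
\(\tO(T^{-12/5})\) in expectation for the randomized method.
\end{abstract}

\noindent\textbf{Mathematics subject classification 2020.}
68Q25, 68W20, 90C25, 90C60

\section{Introduction}\label{sec:intro}

A method for composite optimization learns about the smooth term from its
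gradients and about the regularizer from its proximal points. We study how many
such evaluations it takes to solve
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{x\in\R^d}\;F(x)=f(x)+g(x)
\end{equation}
under the following hypotheses.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item \(f:\R^d\to\R\) is \(L\)-smooth and \(\mu\)-strongly convex, with
  \(0<\mu<L\). We write \(\kappa=L/\mu\).
\item \(g:\R^d\to\R\cup\{+\infty\}\) is closed, proper, and convex.
\item For some \(D\geq1\),
  \[
    \df_\mu(g):=\esssup_{y\in\R^d}\;\dv\Prox_g^{1/\mu}(y)\leq D .
  \]
\end{enumerate}
\end{assumption}

A \emph{gradient call} at \(x\) returns \(f(x)\) and \(\nabla f(x)\). A
\emph{proximal call} at \((x,\gamma)\) returns \(p=\Prox_g^\gamma(x)\) and
\(g(p)\). A method is given \(\mu\), \(L\), \(D\), and a starting point \(x^0\),
and has no other access to \(f\) and \(g\). Only oracle calls are counted. The
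solution of \eqref{eq:problem} is denoted by \(\xs\).

The divergence in (iii) is Stein's estimate of the \emph{degrees of freedom} of
the denoiser \(\Prox_g^{1/\mu}\) \cite{stein}. It equals \(d\) when \(g=0\). It is
bounded independently of \(d\) for the entropy on the simplex and for quadratic
penalties with trace-class inverse. Adding convex constraints or penalties never
increases \(\df_\mu\) (Remark~\ref{rem:examples}).

Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor \cite{proxitem} introduced
\ITEM{}, which needs on the order of \(\sqrt\kappa\log(1/\varepsilon)\) calls to
reach relative accuracy \(\varepsilon\). They proved that it is exactly minimax
optimal among span-based methods, however many proximal calls these make. Their
lower bound takes \(g=0\), a case in which the proximal oracle carries no
information. This leaves two questions. Is there a faster method when \(g\) has
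few degrees of freedom? If so, does it matter which class of methods is allowed?

For deterministic methods, few degrees of freedom help very little. We show that
a deterministic method making \(M\) proximal calls obeys the same lower bound as
for \(g=0\), with \(\kappa\) divided by at most \(1+\cO(\log(2M)/D)\). Randomized
methods behave differently. We introduce a randomized level method, \RLM{}
(Algorithm~\ref{alg:rlm}), which satisfies
\[
  \E\norm{\hat x-\xs}^2\leq\varepsilon\norm{x^0-\xs}^2
  \quad\text{after}\quad
  \tO\bigl(\kappa^{5/12}D^{1/6}\bigr)\ \text{calls in total},
\]
provided that \(D\leq\sqrt\kappa\). Here and below, \(\tO\) hides logarithmic
factors, and these never involve \(d\). For \(D=1\), a fixed small \(\varepsilon\),
and unrestricted dimension, our results give the following complexities up to
logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\hline
Methods & Calls counted & Complexity\\
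\hline
deterministic & gradient and proximal & \(\kappa^{1/2}\)\\
randomized & gradient and proximal & between \(\kappa^{1/3}\) and \(\kappa^{5/12}\)\\
randomized & gradient only & \(\kappa^{1/3}\)\\
\hline
\end{tabular}
\end{center}

In \RLM{}, each cut produced from \(f\) pushes a center point by a definite
distance. The center is a Gaussian average of solutions of randomly tilted
problems involving \(g\), and its total movement is controlled by \(D\). Computing
it requires proximal calls outside the span of the previous answers. Estimating
each center from scratch would be expensive, so we estimate its increments over
dyadic time intervals. A single Lyapunov function bounds both the movement of the
center and the variances of all these increments. \ITEM{} solves every subproblem.

\begin{algorithm}[t]
\caption{\RLM}\label{alg:rlm}
\textbf{Input:} \(\mu,L,D,x^0\), a number of phases \(n\), and \(N=2^J\geq2D\)
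with \(J\) an integer.

\textbf{Initialization:} Write \(h=f-\frac\mu2\norm{\cdot}^2\) and
\(G=g+\frac\mu2\norm{\cdot}^2\), and set
\[
  \tau=D/\mu,\qquad \gamma=\tau/N,\qquad \eta=800J\tau/N^3,\qquad b=\lceil N/D\rceil .
\]
Let \(x=\Prox_g^{1/L}(x^0-\nabla f(x^0)/L)\), and let \(\ell\) be the
linearization of \(h\) at \(x\).

\textbf{Run the following phase \(n\) times, then return \(\hat x=x\).}

Set \(U=F(x)\) and \(\Delta=U-\min(G+\ell)\). If \(\Delta=0\), end the phase.
Otherwise set \(\lambda=U-\Delta/2\), \(\sigma=\sqrt{\Delta/\tau}\), and
\(P_0=\R^d\). For \(t=0,\dots,N-1\):
\begin{enumerate}[label=\arabic*.]
\item Compute the estimated center \(\hat z^t\) by \eqref{eq:estimator}.
\item Let \(y=(1-1/N)x+\hat z^t/N\), and compute \((v,s)\) as in
  Lemma~\ref{lem:inner}.
\item If \(F(v)\leq F(x)-\Delta/(8N)\), replace \(x\) by \(v\). In this case, end
  the phase if \(F(x)\leq U-\Delta/4\), and go back to Step~2 if not.
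\item Let \(c_t=F(v)+\inner{s}{\cdot-v}\), let \(\ell_t\) be the linearization of
  \(h\) at \(v\), and let \(P_{t+1}=P_t\cap\{c_t\leq\lambda\}\).
\item Form \(\ell^+\) as in Definition~\ref{def:aggregate}. If
  \(\min(G+\ell^+)\geq U-3\Delta/4\), replace \(\ell\) by \(\ell^+\) and end the phase.
\end{enumerate}
\end{algorithm}

\subsection{Related work}

The exact complexity of smooth strongly convex minimization in distance is due to
Drori and Taylor \cite{dt,item}, and \cite{proxitem} extends it to composite
problems. For the classical high-dimensional classes of convex functions, the
lower bounds extend to randomized methods \cite{ny,bgp,ws}. Randomization does
help for finite sums \cite{ws}, but that gain grows with the number of summands
and is only a constant for two. We know of no earlier polynomial separation for a
convex problem with one exact gradient oracle and one exact proximal oracle.

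The closest work concerns mismatched geometries. Bullins, Guzm\'an,
Mart\'inez-Rubio, and Molina \cite{nondual} showed that a small feasible set can
improve the rates for Lipschitz objectives. For smooth objectives on the
\(\ell_1\) ball, the same authors obtain error \(\tO(T^{-3})\) from \(T\) gradient
calls \cite{mbgm}, using stable selectors of Mart\'inez-Rubio and Guzm\'an.
Loginov et al.\ \cite{loginov} also obtain cube-root bounds on the \(\ell_1\) ball,
including linearly convergent restarts. The exponent \(1/3\) originates in these
works, and our outer loop, which alternates descent steps with cuts that move a
stable center, follows \cite{mbgm}. There the set is given explicitly and the
oracle complexity counts gradient calls. Randomness serves in \cite{mbgm} to make
the running time polynomial, and a deterministic version has the same oracle
bound. Here \(g\) is unknown and every proximal call is charged. What is new is
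that the total count can be brought polynomially below \(\sqrt\kappa\), and that no
deterministic method can do so.

Several tools are borrowed. Level methods go back to \cite{lnn,lan}, and proximal
steps with relative error were combined with momentum in \cite{ms}. Our center is
a penalized variant of the Steiner point, and Lemma~\ref{lem:movement} adapts the
movement bounds of \cite{bklls,sellke}. Variance reduction along a binary tree
appears in \cite{afkt}. The deterministic lower bounds use the resisting oracle of
Elekes and of B\'ar\'any and F\"uredi \cite{elekes,bf}, which, together with
\cite{dfk}, separates deterministic from randomized volume computation.
Lemma~\ref{lem:extension} modifies the extension formula of \cite{alm}, and the
randomized lower bound uses a coordinate-revealing argument in the spirit of
\cite{ny,bgp}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the results that we quote.
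Section~\ref{sec:main} contains the four main theorems. Section~\ref{sec:aux}
analyzes one phase of \RLM{} and proves the interpolation lemma behind the
deterministic lower bound. Sections~\ref{sec:upper}--\ref{sec:polytope} prove the
theorems in order, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation and preliminaries}\label{sec:prelim}

Logarithms are natural, and \(\xi\) is a standard Gaussian vector in \(\R^d\). The
symbol \(\E_\xi\) integrates over \(\xi\) alone, while \(\E\) also integrates over
the randomness of a method. We write \(\varphi^*\) for the convex conjugate,
\(\Pi_P\) for the projection onto \(P\), and
\(\Prox_g^\gamma(x)=\operatorname{argmin}_u\{g(u)+\norm{u-x}^2/(2\gamma)\}\). The
class of \(L\)-smooth \(\mu\)-strongly convex functions is \(\cF_{\mu,L}\). The
functions \(h\) and \(G\) are those of Algorithm~\ref{alg:rlm}. For affine
\(\ell\), one proximal call gives the minimizer and the minimum of \(G+\ell\).

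For \(q\in(0,1)\), let \(A_0=0\) and
\[
  A_{k+1}=\frac{(1+q)A_k+2+2\sqrt{(1+A_k)(1+qA_k)}}{(1-q)^2},
  \qquad \cR_k(q)=\frac1{1+qA_k}.
\]

\begin{proposition}[{\cite[Theorem 2.1]{proxitem}}]\label{prop:item}
Under Assumption~\ref{ass:main}(i)--(ii), \ITEM{} uses \(k\) gradient calls and
\(k\) proximal calls to produce a point \(u\) with
\(\norm{u-\xs}^2\leq\cR_k(\mu/L)\norm{x^0-\xs}^2\).
\end{proposition}

\begin{proposition}[{\cite[Corollaries 4 and 2]{dt}, \cite[Section 2.3]{item}}]\label{prop:dt}
Let \(\hat x\) be the output of a deterministic method on \(\R^{2k+1}\) that makes
at most \(k\geq1\) gradient calls to a function \(\varphi\).
\begin{enumerate}
\item Over all \(\varphi\in\cF_{\mu,L}\) whose minimizer satisfies
  \(\norm\xs\leq1\), the supremum of \(\norm{\hat x-\xs}^2\) is at least
  \(\cR_k(\mu/L)\).
\item Over all \(\varphi\in\cF_{0,L}\) with a minimizer of norm at most \(R\), the
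  supremum of \(\varphi(\hat x)-\min\varphi\) is at least \(3LR^2/(8(k+1)^2)\).
\end{enumerate}
\end{proposition}

The recursion gives \(A_1\geq4\) and \(A_{k+1}\geq A_k/(1-\sqrt q)^2\). It also gives
\[
  (1-q)\sqrt{1+qA_{k+1}}=\sqrt{1+qA_k}+q\sqrt{1+A_k}\leq(1+\sqrt q)\sqrt{1+qA_k}.
\]
Hence, for \(k\geq1\),
\begin{equation}\label{eq:rate}
  (1-\sqrt q)^{2k}\leq\cR_k(q)\leq\frac{(1-\sqrt q)^{2(k-1)}}{4q}.
\end{equation}
In particular, for \(\theta\in(0,1)\), we have \(\cR_k(q)\leq\theta\) for some
\(k=\cO(q^{-1/2}\log(2/(q\theta)))\).

We also need the standard properties of a proximal-gradient step. Let
\(v=\Prox_g^{1/L}(u-\nabla f(u)/L)\) and \(s=L(u-v)-\nabla f(u)+\nabla f(v)\).
Since \(\mathrm{Id}-\nabla f/L\) and \(\Prox_g^{1/L}\) are nonexpansive,
\begin{equation}\label{eq:pg}
  s\in\nabla f(v)+\partial g(v),\qquad
  \norm{v-\xs}\leq\norm{u-\xs},\qquad
  \norm s\leq2L\norm{u-\xs}.
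\end{equation}

\begin{definition}
For \(\tau>0\), let \(\cT_\tau\) be the class of closed proper convex functions
\(\varphi\) whose conjugate \(H=\varphi^*\) is finite and satisfies
\begin{equation}\label{eq:heat}
  (\forall u\in\R^d)(\forall\sigma>0)\qquad
  \E_\xi H(u+\sigma\xi)\leq H(u)+\tau\sigma^2/2 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:heat}\leavevmode
\begin{enumerate}
\item A function \(H\) with Lipschitz gradient satisfies \eqref{eq:heat} if and
  only if \(\dv\nabla H\leq\tau\) almost everywhere.
\item We have \(\df_\mu(g)\leq D\) if and only if \(G\in\cT_{D/\mu}\).
\item If \(\varphi\in\cT_\tau\), \(\varphi_1\) is closed, proper, and convex, and
  \(\varphi+\varphi_1\) is proper, then \(\varphi+\varphi_1\in\cT_\tau\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Gaussian integration by parts gives
\(\frac{d}{d\sigma}\E_\xi H(u+\sigma\xi)=\sigma\E_\xi\dv\nabla H(u+\sigma\xi)\),
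which proves sufficiency. Conversely, \(\nabla H\) is differentiable at almost
every \(u\). At such a point, dominated convergence shows that
\(2\sigma^{-2}(\E_\xi H(u+\sigma\xi)-H(u))\to\dv\nabla H(u)\) as \(\sigma\to0\).

(ii) Apply (i) to \(G^*\), whose gradient is \(u\mapsto\Prox_g^{1/\mu}(u/\mu)\).

(iii) The convex function \(u\mapsto\inf_w\{\varphi^*(u-w)+\varphi_1^*(w)\}\) is
finite, hence closed, so it equals \((\varphi+\varphi_1)^*\)
\cite[Theorem 16.4]{rock}. Apply \eqref{eq:heat} for each fixed \(w\), and then
take the infimum over \(w\).
\end{proof}

\begin{remark}\label{rem:examples}
If \(g=\alpha\sum_ix_i\log x_i\) on the simplex, then
\(g^*(u)=\alpha\log\sum_ie^{u_i/\alpha}\) has Laplacian at most \(1/\alpha\), so
\(\df_\mu(g)\leq\mu/\alpha\). If \(g=\frac12\inner{\cdot}{B\,\cdot}\) with
\(B\succeq0\), then \(\df_\mu(g)=\mu\tr(\mu I+B)^{-1}\). By Lemma~\ref{lem:heat},
these upper bounds persist when a closed convex term is added, as long as the sum
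is proper.
\end{remark}

\section{Main results}\label{sec:main}

We give the guarantee for \RLM{}, then the lower bounds for deterministic and
randomized methods, and finally the separation over polytopes.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:main} holds with \(D\leq\sqrt\kappa\). Let
\(\varepsilon\in(0,1)\) and \(\rho\in[1,\sqrt\kappa]\). Run \RLM{} with
\(n=\lceil8\log(4\kappa^2/\varepsilon)\rceil\) and with \(N\) the least power of two
such that \(N\geq2D\rho^2\). Then
\[
  \E\norm{\hat x-\xs}^2\leq\varepsilon\norm{x^0-\xs}^2 .
\]
With \(\Gamma=\log^2(2\kappa)\log(2\kappa/\varepsilon)\), every run makes
\[
  \cO\Bigl(\Bigl(\frac{\sqrt\kappa}\rho+D\rho^2\Bigr)\Gamma\Bigr)
  \text{ gradient calls and }
  \cO\Bigl(\Bigl(\frac{\sqrt\kappa}\rho+D\rho^5\Bigr)\Gamma\Bigr)
  \text{ proximal calls},
\]
where the implied constants are absolute. In particular:
\begin{enumerate}
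\item \(\rho=(\sqrt\kappa/D)^{1/6}\) gives \(\cO(\kappa^{5/12}D^{1/6}\Gamma)\) calls
  in total;
\item \(\rho=(\sqrt\kappa/D)^{1/3}\) gives \(\cO((\kappa D)^{1/3}\Gamma)\) gradient
  calls and \(\cO(\kappa^{5/6}D^{-2/3}\Gamma)\) proximal calls.
\end{enumerate}
\end{theorem}
See Section~\ref{sec:upper} for the proof.

\begin{theorem}\label{thm:det}
Let \(0<\mu<L\) and \(D\geq1\), and let \(k,M\geq1\) be integers. Set
\[
  \Lambda=e(1+2\log M),\qquad \nu=\frac{\mu\Lambda}D,\qquad
  \hat q=\frac{\mu+\nu}{L+\nu}\leq\frac{1+\Lambda/D}\kappa .
\]
Consider any deterministic method on \(\R^{2k+1}\), started at \(x^0=0\), that makes
at most \(k\) gradient calls and \(M\) proximal calls. Over all \((f,g)\) that
satisfy Assumption~\ref{ass:main} and \(\norm\xs\leq1\), its output obeys
\[
  \sup\norm{\hat x-\xs}^2\geq\cR_k(\hat q)\geq\bigl(1-\sqrt{\hat q}\bigr)^{2k}.
\]
\end{theorem}
See Section~\ref{sec:det} for the proof.

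\begin{remark}\label{rem:separation}\leavevmode
\begin{enumerate}
\item Fix \(\varepsilon\in(0,1)\), and let \(\kappa\to\infty\). Suppose that a
  deterministic method guarantees
  \(\norm{\hat x-\xs}^2\leq\varepsilon\norm{x^0-\xs}^2\) in every dimension with
  \(T\) calls in total. Take \(k=M=T\). Either \(T\geq\sqrt\kappa\), or
  \(\hat q=\cO(\log(\kappa)/\kappa)\) and \((1-\sqrt{\hat q})^{2T}\leq\varepsilon\).
  In both cases \(T=\Omega(\sqrt{\kappa/\log\kappa})\). The gap to
  Theorem~\ref{thm:upper}(i) is polynomial whenever \(D\leq\kappa^{1/2-c}\) for a
  fixed \(c>0\).
\item If \(\log(2M)=o(D)\), then \(\hat q=(1+o(1))/\kappa\). The lower bound is then
  the guarantee of \ITEM{}, up to a factor \(1+o(1)\) in the condition number.
\item The hard regularizer depends on the method. The theorem therefore concerns
  oracle access to \(g\), and does not apply to a method designed for one explicit
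  regularizer.
\end{enumerate}
\end{remark}

The next result shows that the gradient count in Theorem~\ref{thm:upper}(ii) is
optimal up to the factor \(\Gamma\), for every \(\varepsilon<1/64\).

\begin{theorem}\label{thm:rand}
Let \(\kappa=L/\mu\geq3\), \(D\geq1\), and
\[
  m=\Bigl\lfloor\min\Bigl\{\Bigl(\frac{\kappa-1}2\Bigr)^{1/2},
  \Bigl(\frac{D(\kappa-1)}2\Bigr)^{1/3}\Bigr\}\Bigr\rfloor .
\]
Consider any randomized method on \(\R^m\), started at \(x^0=0\), that makes at most
\(m/8\) gradient calls and any number of proximal calls. There is an instance
satisfying Assumption~\ref{ass:main} on which
\(\E\norm{\hat x-\xs}^2\geq\norm{\xs}^2/64>0\).
\end{theorem}
See Section~\ref{sec:rand} for the proof.

The last result needs neither strong convexity nor a bound on \(\df_\mu\). Let
\(\mathcal P(L,R,V)\) be the class of pairs \((f,C)\) in which \(f\in\cF_{0,L}\) and
\(C\) is a nonempty polytope with at most \(V\) vertices, all of norm at most \(R\).
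Here \(g\) is the indicator of \(C\), so a proximal call is a projection.

\begin{theorem}\label{thm:polytope}
Let \(L,R>0\).
\begin{enumerate}
\item For every deterministic method on \(\R^{2T+1}\) that makes at most \(T\geq1\)
  calls in total, there is \((f,C)\in\mathcal P(L,R,T+1)\) with
  \[
    f(\hat x)-\min_Cf\geq\frac{LR^2}{3(T+1)^2}.
  \]
\item Let \(V\geq2\), \(\varepsilon\in(0,LR^2]\), and \(K=1+LR^2/\varepsilon\). There
  is a randomized method that, for every \((f,C)\in\mathcal P(L,R,V)\) in any
  dimension, returns \(\hat x\in C\) with \(\E f(\hat x)-\min_Cf\leq\varepsilon\)
  after \(\cO(K^{5/12}\log^4(KV))\) calls in total.
\end{enumerate}
\end{theorem}
See Section~\ref{sec:polytope} for the proof. For \(V=T+1\), part (ii) gives
expected error \(\tO(LR^2T^{-12/5})\) after \(T\) calls.

\section{Auxiliary estimates}\label{sec:aux}

\subsection{Lyapunov analysis of one phase}\label{sec:phase}

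Throughout this subsection, Assumption~\ref{ass:main}(i)--(ii) holds and
\(D\geq1\). We fix a phase that starts from \(x\in\dom g\) and an affine function
\(\ell\leq h\), with gap \(\Delta>0\). Write \(Q=G+\ell\), so that
\(\min Q=U-\Delta\). Instead of Assumption~\ref{ass:main}(iii), we assume only
that, for the value \(\sigma=\sqrt{\Delta/\tau}\) used in this phase,
\begin{equation}\label{eq:H}
  (\forall u\in\R^d)\qquad\E_\xi G^*(u+\sigma\xi)\leq G^*(u)+\Delta/2 .
\end{equation}
By Lemma~\ref{lem:heat}(ii), Assumption~\ref{ass:main}(iii) implies \eqref{eq:H}.
The parameters satisfy \(1/N\leq\mu\gamma\leq1\) and \(\mu\tau\geq1\).

An index \(t\leq N-1\) is \emph{active} if the phase reaches iteration \(t\). The
index \(N\) is \emph{active} if all \(N\) iterations are completed without ending
the phase in Step~3 or Step~5.

We start with the only subroutine that calls \(f\).

\begin{lemma}\label{lem:inner}
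For every \(y\in\R^d\), one can compute \(v\), \(F(v)\), \(f(v)\), \(\nabla f(v)\), and
\(s\in\nabla f(v)+\partial g(v)\) such that
\begin{equation}\label{eq:inner}
  \inner s{y-v}\geq\frac\eta2\norm s^2,
\end{equation}
using \(\cO(\sqrt{1+\eta L}\log(2+\eta L))\) calls to each oracle.
\end{lemma}

\begin{proof}
Let \(\hat f=f+\norm{\cdot-y}^2/(2\eta)\in\cF_{1/\eta,L+1/\eta}\), let \(v^\star\)
minimize \(\hat f+g\), and let \(\theta=1/(3+2\eta L)\). Run \ITEM{} from \(y\) to get
\(u\) with \(\norm{u-v^\star}\leq\theta\norm{y-v^\star}\). By \eqref{eq:rate}, this has
the stated cost. One step \eqref{eq:pg} for \(\hat f+g\) then gives \(v\) and
\(\hat s\in\nabla\hat f(v)+\partial g(v)\) with
\[
  \eta\norm{\hat s}\leq2(1+\eta L)\theta\norm{y-v^\star}
  =(1-\theta)\norm{y-v^\star}\leq\norm{y-v}.
\]
Put \(s=\hat s+(y-v)/\eta\). Squaring \(\norm{\eta s-(y-v)}\leq\norm{y-v}\) yields
\eqref{eq:inner}.
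\end{proof}

Since \(s-\nabla h(v)\in\partial G(v)\), the cuts in Step~4 satisfy
\begin{equation}\label{eq:valid}
  c_t\leq G+\ell_t\leq F .
\end{equation}

\begin{lemma}\label{lem:margin}
If Step~4 is executed in iteration \(t\), then every \(p\in P_{t+1}\) satisfies
\(\norm{p-\hat z^t}\geq14\sqrt{J\tau\Delta}/N\).
\end{lemma}

\begin{proof}
At this moment, \(F(v)>F(x)-\Delta/(8N)\) and \(F(x)>\lambda+\Delta/4\). By
\eqref{eq:valid} and \eqref{eq:inner},
\[
  \Bigl(1-\frac1N\Bigr)F(x)+\frac1Nc_t(\hat z^t)\geq c_t(y)
  >F(x)-\frac\Delta{8N}+\frac\eta2\norm s^2 .
\]
As \(c_t(p)\leq\lambda\), it follows that
\[
  \inner s{\hat z^t-p}\geq c_t(\hat z^t)-\lambda
  >\frac\Delta8+\frac{\eta N}2\norm s^2\geq\frac12\sqrt{\eta N\Delta}\,\norm s .
\]
Hence \(s\neq0\) and
\(\norm{\hat z^t-p}\geq\frac12\sqrt{\eta N\Delta}=\sqrt{200J\tau\Delta}/N\).
\end{proof}

\begin{definition}[Lyapunov function and center]\label{def:lyapunov}
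If \(P_t\neq\emptyset\), let
\begin{equation}\label{eq:Psi}
  \Psi_t(\xi)=\min_{a\in\R^d}\Bigl\{Q(a)-\sigma\inner\xi a
  +\frac1{2\gamma}\dist(a,P_t)^2\Bigr\}.
\end{equation}
Let \(a_t(\xi)\) be the minimizer, \(p_t=\Pi_{P_t}a_t\), and \(r_t=a_t-p_t\). The
Lyapunov function and the center are
\[
  \mathcal V_t=\E_\xi\Psi_t(\xi),\qquad z^t=\E_\xi\,p_t(\xi)\in P_t .
\]
\end{definition}

The function \(-\Psi_t\) is the conjugate of a \(\mu\)-strongly convex function,
evaluated at \(\sigma\xi\). Thus \(\nabla\Psi_t=-\sigma a_t\), this gradient is
Lipschitz, and the expectations above are finite.

One proximal call computes \(a_0(\xi)\) exactly, and we set \(\tilde a_0=a_0\). For
\(t\geq1\), the objective in \eqref{eq:Psi} is \(g\) plus an explicit function in
\(\cF_{\mu,\mu+1/\gamma}\). Let \(\tilde a_t(\xi)\) be the output of \ITEM{} on this
problem, started at \(a_0(\xi)\) and run for the least \(k\) such that
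\(\cR_k(1/(1+N/D))\leq1/(4N^2)\). Then
\begin{equation}\label{eq:approx}
  \norm{\tilde a_t-a_t}^2\leq\frac1{4N^2}\norm{a_0-a_t}^2 .
\end{equation}
Put \(\tilde p_t=\Pi_{P_t}\tilde a_t\). By \eqref{eq:rate}, one evaluation of
\(\tilde p_t\) takes \(\cO(J\sqrt{N/D})\) proximal calls and no gradient call.

For \(t\geq1\), let \(n_t\) be the largest power of two dividing \(t\), and let
\(t^-=t-n_t\). Set \(n_0=N\). Step~1 draws fresh independent standard Gaussian
vectors \(\xi_{t,i}\) and computes
\begin{equation}\label{eq:estimator}
  \hat z^0=\frac1{bn_0}\sum_{i=1}^{bn_0}\tilde p_0(\xi_{0,i}),\qquad
  \hat z^t=\hat z^{t^-}+\frac1{bn_t}\sum_{i=1}^{bn_t}
  \bigl(\tilde p_t(\xi_{t,i})-\tilde p_{t^-}(\xi_{t,i})\bigr).
\end{equation}

\begin{definition}[Aggregated minorant]\label{def:aggregate}
Step~5 of iteration \(t\) forms \(\ell^+\) as follows, with sums over \(0\leq j\leq t\).
\begin{enumerate}
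\item If \(P_{t+1}=\emptyset\), Farkas' lemma provides convex weights \(w_j\) such
  that \(\sum_jw_jc_j\) is a constant larger than \(\lambda\). Set
  \(\ell^+=\sum_jw_j\ell_j\).
\item Otherwise, let \(\tilde a=\tilde a_{t+1}(0)\) and
  \(\tilde p=\tilde p_{t+1}(0)\). The optimality conditions for the projection
  provide \(w_j\geq0\) with \((\tilde a-\tilde p)/\gamma=\sum_jw_j\nabla c_j\) and
  \(w_j(c_j(\tilde p)-\lambda)=0\). Set
  \(\ell^+=(\ell+\sum_jw_j\ell_j)/(1+\sum_jw_j)\).
\end{enumerate}
In both cases \(\ell^+\) is affine and \(\ell^+\leq h\).
\end{definition}

\begin{lemma}[Lyapunov inequalities]\label{lem:lyapunov}
If \(i\leq t\) and \(P_t\neq\emptyset\), then, pointwise in \(\xi\),
\begin{equation}\label{eq:growth}
  \Psi_t-\Psi_i\geq\frac\mu2\norm{a_t-a_i}^2+\frac1{2\gamma}\norm{r_t-r_i}^2
  \geq\frac\mu4\norm{p_t-p_i}^2 .
\end{equation}
If \(t\) is active, then \(P_t\neq\emptyset\) and
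\begin{equation}\label{eq:budget}
  \mathcal V_0\leq\mathcal V_1\leq\dots\leq\mathcal V_t\leq\mathcal V_0+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
The pair \((a_i,p_i)\) minimizes
\(Q(a)-\sigma\inner\xi a+\norm{a-p}^2/(2\gamma)\) over \(\R^d\times P_i\). This
function is the sum of a convex function and the quadratic form
\(\frac\mu2\norm a^2+\norm{a-p}^2/(2\gamma)\). It therefore grows at least by this
form away from its minimizer. Evaluating it at the feasible pair \((a_t,p_t)\) gives
the first inequality in \eqref{eq:growth}. The second follows from \(p=a-r\) and
\(\mu\gamma\leq1\).

We claim that \(P_t\neq\emptyset\) and \(\Psi_t(0)<\lambda\) for active \(t\). For
\(t=0\), this holds because \(\Psi_0(0)=U-\Delta\). Let \(t\geq1\). If \(P_t\) were
empty, \eqref{eq:valid} would give \(\min(G+\ell^+)>\lambda\), and the phase would
have ended in iteration \(t-1\). Suppose next that \(\Psi_t(0)\geq\lambda\). Write
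\(\pi=\dist(\cdot,P_t)^2/(2\gamma)\), \(\bar a=a_t(0)\), \(\tilde a=\tilde a_t(0)\),
\(\tilde p=\tilde p_t(0)\), and \(\delta=\norm{\tilde a-\bar a}\). Let \(\tilde\pi\) be
the linearization of \(\pi\) at \(\tilde a\). Since
\(-\nabla\pi(\bar a)\in\partial Q(\bar a)\) and \(\pi\) is \(\gamma^{-1}\)-smooth, every
\(a\) satisfies
\[
  Q(a)+\tilde\pi(a)
  \geq\Psi_t(0)-\frac{\delta^2}{2\gamma}-\frac\delta\gamma\norm{a-\bar a}
  +\frac\mu2\norm{a-\bar a}^2
  \geq\Psi_t(0)-\frac{\delta^2}{\mu\gamma^2}.
\]
By \eqref{eq:approx}, \eqref{eq:growth}, and \(\mu\gamma\geq1/N\), we have
\(\delta^2/(\mu\gamma^2)\leq\frac12(\Psi_t(0)-\Psi_0(0))\). Hence
\(Q+\tilde\pi\geq\frac12(\lambda+U-\Delta)=U-3\Delta/4\). Moreover,
\[
  \tilde\pi(a)=\frac1\gamma\inner{\tilde a-\tilde p}{a-\tilde p}
  -\frac1{2\gamma}\norm{\tilde a-\tilde p}^2\leq\sum_jw_j(c_j(a)-\lambda).
\]
With \(w=\sum_jw_j\), inequality \eqref{eq:valid} now gives
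\[
  (1+w)(G+\ell^+)\geq Q+\sum_jw_jc_j\geq Q+\tilde\pi+w\lambda
  \geq(1+w)(U-3\Delta/4).
\]
Again the phase would have ended in iteration \(t-1\). This proves the claim.

Testing \eqref{eq:Psi} with \(a_t(0)\) shows that
\(\mathcal V_t\leq\Psi_t(0)<U-\Delta/2\). On the other hand,
\(\Psi_0(\xi)=\ell(0)-G^*(\sigma\xi-\nabla\ell)\), so \eqref{eq:H} gives
\begin{equation}\label{eq:V0}
  \mathcal V_0\geq\Psi_0(0)-\Delta/2=U-3\Delta/2 .
\end{equation}
Together with \eqref{eq:growth}, this proves \eqref{eq:budget}.
\end{proof}

The next two lemmas use \eqref{eq:budget} to bound the movement of the center and
the error made in estimating it.

\begin{lemma}[Movement]\label{lem:movement}
If \(N\) is active, then \(\sum_{t=0}^{N-1}\norm{z^{t+1}-z^t}\leq4\sqrt{J\tau\Delta}\).
\end{lemma}

\begin{proof}
Let \(W_t=\Psi_{t+1}-\Psi_t\geq0\) and \(\omega_t=\E_\xi W_t\), so that
\(\sum_t\omega_t\leq\Delta\). We have \(\nabla W_t=-\sigma(a_{t+1}-a_t)\). The
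Gaussian Poincar\'e inequality, \eqref{eq:growth}, and \(\sigma^2/\mu\leq\Delta\) give
\[
  \E_\xi W_t^2\leq\omega_t^2+\E_\xi\norm{\nabla W_t}^2
  \leq\omega_t^2+\frac{2\sigma^2}\mu\omega_t\leq3\Delta\omega_t .
\]
Integration by parts gives \(\E_\xi\nabla W_t=\E_\xi[\xi W_t]\). The norm of this
vector equals \(\E_\xi[ZW_t]\), where \(Z=\inner u\xi\) for a suitable unit vector
\(u\). Let \(\beta=\sqrt{2\log N}\). Then
\(\E_\xi(Z-\beta)_+^2\leq\frac12e^{-\beta^2/2}=1/(2N)\). Since \(W_t\geq0\),
\[
  \sigma\norm{\E_\xi(a_{t+1}-a_t)}
  \leq\beta\omega_t+\E_\xi[(Z-\beta)_+W_t]
  \leq\beta\omega_t+\sqrt{\frac{3\Delta\omega_t}{2N}}.
\]
Also, \(\norm{\E_\xi(r_{t+1}-r_t)}\leq\sqrt{2\gamma\omega_t}\) by \eqref{eq:growth}.
We sum over \(t\), using \(\sum_t\sqrt{\omega_t}\leq\sqrt{N\Delta}\),
\(\Delta/\sigma=\sqrt{\tau\Delta}\), and \(\gamma N=\tau\):
\[
  \sum_{t=0}^{N-1}\norm{z^{t+1}-z^t}
  \leq\bigl(\sqrt{2J\log2}+\sqrt{3/2}+\sqrt2\bigr)\sqrt{\tau\Delta}
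  \leq4\sqrt{J\tau\Delta}.\qedhere
\]
\end{proof}

\begin{lemma}[Estimation]\label{lem:estimation}
Let \(S\) be the sum of \(\norm{\hat z^t-z^t}\) over the active indices \(t\leq N-1\).
Then \(\E S\leq5\sqrt{J\tau\Delta}\).
\end{lemma}

\begin{proof}
For active \(t\), \eqref{eq:approx}, \eqref{eq:growth}, and \eqref{eq:budget} give
\begin{equation}\label{eq:bias}
  \E_\xi\norm{\tilde p_t-p_t}^2\leq\frac\Delta{2\mu N^2}.
\end{equation}
Let \(\zeta_0\) be the variance \(\E_\xi\norm{\tilde p_0-\E_\xi\tilde p_0}^2\). For
\(1\leq t\leq N-1\), let \(\zeta_t=\E_\xi\norm{\tilde p_t-\tilde p_{t^-}}^2\) if \(t\) is
active, and \(\zeta_t=0\) otherwise. Strong convexity gives
\[
  \frac\mu2\norm{a_0(\xi)-a_0(0)}^2\leq\Psi_0(0)-\sigma\inner\xi{a_0(0)}-\Psi_0(\xi),
\]
so \(\zeta_0\leq\Delta/\mu\) by \eqref{eq:V0}. For active \(t\geq1\),
\eqref{eq:growth} and \eqref{eq:bias} give
\[
  \zeta_t\leq\frac{12}\mu(\mathcal V_t-\mathcal V_{t^-})+\frac{3\Delta}{\mu N^2}.
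\]
The intervals \((t^-,t]\) have \(J\) possible lengths, and those of equal length are
disjoint. By \eqref{eq:budget}, on every run,
\begin{equation}\label{eq:variances}
  \sum_{t=0}^{N-1}\zeta_t\leq\Bigl(1+12J+\frac3N\Bigr)\frac\Delta\mu
  \leq\frac{16J\Delta}\mu .
\end{equation}

For active \(t\), let \(e_t\) be the \(t\)-th sample average in \eqref{eq:estimator}
minus its expectation over the vectors \(\xi_{t,i}\). Otherwise let \(e_t=0\). Both
the activity of \(t\) and the sets \(P_0,\dots,P_t\) are determined before these
vectors are drawn. Hence \((e_t)\) is a martingale difference sequence, and
\(\E\norm{e_t}^2\leq\E\zeta_t/(bn_t)\).

Let \(\bar e_t=e_t+e_{t^-}+e_{(t^-)^-}+\dots+e_0\). For active \(t\), telescoping gives
\(\hat z^t-\E_\xi\tilde p_t=\bar e_t\). The term \(e_j\) occurs in \(\bar e_t\) exactly
when \(j\leq t<j+n_j\). By orthogonality of martingale differences and
\eqref{eq:variances},
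\[
  \sum_{t=0}^{N-1}\E\norm{\bar e_t}^2=\sum_{j=0}^{N-1}n_j\E\norm{e_j}^2
  \leq\frac{16J\Delta}{\mu b}\leq\frac{16J\tau\Delta}N .
\]
The Cauchy--Schwarz inequality yields
\(\sum_t\E\norm{\bar e_t}\leq4\sqrt{J\tau\Delta}\). By \eqref{eq:bias}, the biases
\(\norm{\E_\xi\tilde p_t-z^t}\) sum to at most
\(\sqrt{\Delta/(2\mu)}\leq\sqrt{J\tau\Delta}\).
\end{proof}

\begin{proposition}\label{prop:phase}
The phase ends with \(x\in\dom g\), an affine \(\ell\leq h\), and a gap
\(\Delta^+=F(x)-\min(G+\ell)\leq\Delta\). It makes
\begin{equation}\label{eq:cost}
  \cO\bigl((N+\sqrt{J\kappa D/N})\log(2\kappa)\bigr)
\end{equation}
calls to each oracle, and \(\cO(J^2N^{5/2}D^{-3/2})\) further proximal calls. These
statements hold even without \eqref{eq:H}. Under \eqref{eq:H},
\(\E\Delta^+\leq\frac78\Delta\).
\end{proposition}

\begin{proof}
The value \(F(x)\) never increases, and \(\min(G+\ell)\) never decreases. Step~3
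replaces \(x\) at most \(2N\) times, so Step~2 is executed at most \(3N\) times. Since
\(\eta L=800J\kappa D/N^3\leq200\kappa\), Lemma~\ref{lem:inner} gives \eqref{eq:cost}.
Steps~1 and~5 evaluate the maps \(\tilde p_t\) at most
\[
  2b\sum_{t=0}^{N-1}n_t+N=bN(J+2)+N=\cO(JN^2/D)
\]
times, each at a cost of \(\cO(J\sqrt{N/D})\) proximal calls. The minima of \(G+\ell\)
and \(G+\ell^+\) take at most \(N+1\) further proximal calls.

Now assume \eqref{eq:H}. If \(N\) is not active, the phase ends in Step~3 or Step~5,
and \(\Delta^+\leq3\Delta/4\). If \(N\) is active, we apply Lemma~\ref{lem:margin} to
\(z^{t+1}\in P_{t+1}\) and then Lemma~\ref{lem:movement}:
\[
  14\sqrt{J\tau\Delta}\leq\sum_{t=0}^{N-1}\norm{z^{t+1}-\hat z^t}
  \leq4\sqrt{J\tau\Delta}+S .
\]
By Lemma~\ref{lem:estimation} and Markov's inequality, this has probability at most
\(1/2\). Hence \(\E\Delta^+\leq\frac12\Delta+\frac12\cdot\frac34\Delta\).
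\end{proof}

\subsection{Interpolation with few degrees of freedom}

The degrees of freedom of \(\frac\nu2\norm\cdot^2\) grow linearly with \(d\). We show
that, on any finite set, this function can be imitated by one whose degrees of
freedom are only logarithmic in the size of the set.

\begin{lemma}\label{lem:extension}
Let \(M\geq1\), \(\nu>0\), and \(\Lambda=e(1+2\log M)\). Let
\(X=\{x_j\}\subset\R^d\) be a nonempty set of at most \(M+1\) points. There is
\(g\in\cT_{\Lambda/\nu}\) such that
\[
  (\forall x\in X)\qquad g(x)=\frac\nu2\norm x^2\quad\text{and}\quad
  \nu x\in\partial g(x).
\]
\end{lemma}

\begin{proof}
If \(g\in\cT_\Lambda\), then \(\nu g\in\cT_{\Lambda/\nu}\), so we may assume that
\(\nu=1\). Let \(p=2+2\log M\). For \(i\neq j\), let
\(\theta_{ij}=(x_i-x_j)/\norm{x_i-x_j}\). Define
\[
  m_j(u)=\inner{x_j}u-\frac12\norm{x_j}^2,\qquad
  H_j(u)=m_j(u)+\frac12\Bigl(\sum_{i\neq j}
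  \lvert\inner{\theta_{ij}}{u-x_j}\rvert^p\Bigr)^{2/p}.
\]
For \(i\neq j\),
\[
  m_i(u)-m_j(u)=\inner{x_i-x_j}{u-x_j}-\frac12\norm{x_i-x_j}^2
  \leq\frac12\inner{\theta_{ij}}{u-x_j}^2 .
\]
Thus \(m_i\leq H_j\) for all \(i\) and \(j\).

The convex function \(a\mapsto\frac12\norm a_p^2\) has a Lipschitz gradient. At
\(a\neq0\), its Hessian is at most
\((p-1)\norm a_p^{2-p}\operatorname{diag}(\lvert a_i\rvert^{p-2})\). Take
\(a_i=\inner{\theta_{ij}}{u-x_j}\). There are at most \(M\) such coordinates, and the
\(\theta_{ij}\) are unit vectors. By H\"older's inequality, almost everywhere,
\[
  \dv\nabla H_j\leq(p-1)\norm a_p^{2-p}\sum_i\lvert a_i\rvert^{p-2}
  \leq(p-1)M^{2/p}\leq\Lambda .
\]
(If \(X\) is a singleton, \(H_j\) is affine and \(\dv\nabla H_j=0\).) By
Lemma~\ref{lem:heat}(i), each \(H_j\) satisfies \eqref{eq:heat} with \(\tau=\Lambda\).

Let \(H\) be the convex hull of these functions \cite[Theorem 5.6]{rock}:
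\[
  H(u)=\inf\Bigl\{\sum_jw_jH_j(u_j):\ w_j\geq0,\ \sum_jw_j=1,\ \sum_jw_ju_j=u\Bigr\}.
\]
It is convex, and \(m_i\leq H\leq H_i\) for every \(i\). Hence \(H\) is finite,
\(H(x_i)=\frac12\norm{x_i}^2\), and \(x_i\in\partial H(x_i)\). For any decomposition
of \(u\) as above, shifting every \(u_j\) by \(\sigma\xi\) gives
\[
  \E_\xi H(u+\sigma\xi)\leq\sum_jw_j\E_\xi H_j(u_j+\sigma\xi)
  \leq\sum_jw_jH_j(u_j)+\Lambda\sigma^2/2 .
\]
So \(H\) satisfies \eqref{eq:heat}, and \(g=H^*\) belongs to \(\cT_\Lambda\). The
Fenchel--Young equality gives \(x_i\in\partial g(x_i)\) and
\(g(x_i)=\frac12\norm{x_i}^2\).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let \(\Delta_j\) be the gap \(F(x)-\min(G+\ell)\) after \(j\) phases. At
initialization, \((G+\ell)(x)=F(x)\), and \eqref{eq:pg} provides
\(s\in\partial(G+\ell)(x)\) with \(\norm s\leq2L\norm{x^0-\xs}\). Since \(G+\ell\) is
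\(\mu\)-strongly convex,
\begin{equation}\label{eq:init}
  \Delta_0\leq\frac{\norm s^2}{2\mu}\leq2\mu\kappa^2\norm{x^0-\xs}^2 .
\end{equation}
Condition \eqref{eq:H} holds in every phase. Applying
Proposition~\ref{prop:phase} conditionally on the earlier phases gives
\(\E\Delta_n\leq(7/8)^n\Delta_0\). As \(G+\ell\leq F\), we have
\(\frac\mu2\norm{\hat x-\xs}^2\leq F(\hat x)-F(\xs)\leq\Delta_n\). Therefore
\[
  \E\norm{\hat x-\xs}^2\leq4\kappa^2e^{-n/8}\norm{x^0-\xs}^2
  \leq\varepsilon\norm{x^0-\xs}^2 .
\]
Finally, \(2D\rho^2\leq N<4D\rho^2\) and \(J=\cO(\log(2\kappa))\). Thus
\(\sqrt{\kappa D/N}\leq\sqrt\kappa/\rho\) and \(N^{5/2}D^{-3/2}=\cO(D\rho^5)\).
Multiplying the costs in Proposition~\ref{prop:phase} by \(n\) gives the stated
counts. Parts (i) and (ii) follow by substituting \(\rho\).\qed

\section{Proof of Theorem~\ref{thm:det}}\label{sec:det}

Let \(g_0=\frac\nu2\norm\cdot^2\). If \(\varphi\in\cF_{\mu+\nu,L+\nu}\), then
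\(f=\varphi-g_0\in\cF_{\mu,L}\). Run the method with the oracles of \((f,g_0)\),
stopping it with output \(0\) should it fail to return a point within its budget.
This is a deterministic method for minimizing \(\varphi\) with at most \(k\) gradient
calls. By Proposition~\ref{prop:dt}(i), for every \(\delta>0\) we can choose
\(\varphi\), with minimizer \(\xs\), such that \(\norm\xs\leq1\) and
\[
  \norm{\hat x-\xs}^2\geq\cR_k(\hat q)-\delta .
\]

Let \(X\) consist of \(\xs\) and the proximal points returned during this run. Let
\(g\) be given by Lemma~\ref{lem:extension}. Since \(\Lambda/\nu=D/\mu\),
Lemma~\ref{lem:heat}(ii)--(iii) gives \(\df_\mu(g)\leq D\). So \((f,g)\) satisfies
Assumption~\ref{ass:main}.

If the run returned \(p=\Prox_{g_0}^\gamma(y)\), then
\((y-p)/\gamma=\nu p\in\partial g(p)\). Hence \(p=\Prox_g^\gamma(y)\), and also
\(g(p)=g_0(p)\). By induction on the calls, the method receives the same answers on
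\((f,g)\) as on \((f,g_0)\). In particular, it was not stopped, and it returns the same
\(\hat x\). Moreover, \(0=\nabla f(\xs)+\nu\xs\in\nabla f(\xs)+\partial g(\xs)\), so
\(\xs\) minimizes \(f+g\). Let \(\delta\to0\) and use \eqref{eq:rate}.\qed

\section{Proof of Theorem~\ref{thm:rand}}\label{sec:rand}

Let \(L'=L-\mu\), \(\mu'=\mu\max\{1,m/D\}\), and \(\omega=\mu'm/L'\). The choice of
\(m\) ensures that \(m\omega\leq1/2\). Take \(g=\frac{\mu'-\mu}2\norm\cdot^2\) on
\(\R^m\), so that \(\df_\mu(g)=m\mu/\mu'\leq D\). For \(\theta\in[0,1]^m\), define
\[
  h_\theta(x)=\max\Bigl\{\inner w{\theta-x}-\frac{\norm w^2}{2L'}:\
  w\geq0,\ \sum_iw_i\leq\mu'm\Bigr\},\qquad
  f=h_\theta+\frac\mu2\norm\cdot^2 .
\]
Then \(f\in\cF_{\mu,L}\), and \(-\nabla h_\theta(x)\) is the maximizing \(w\). Let
\(\beta=L'/(L'+\mu')\). At \(x=\beta\theta\), the unconstrained maximizer
\(w=\mu'\beta\theta\) is feasible, so \(\xs=\beta\theta\).

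At a general point \(y\), the maximizer has the form
\(w_i=L'(\theta_i-y_i-\zeta)_+\) for a scalar \(\zeta\). Since \(w_i\leq\mu'm\), we have
\(\zeta\geq\max_j(\theta_j-y_j)-\omega\). Hence \(w\) is supported on
\[
  I(y)=\Bigl\{i:\ \theta_i-y_i>\max_j(\theta_j-y_j)-\omega\Bigr\}.
\]
A gradient call at \(y\) can therefore be answered from the values \(\theta_i\) on any
set of indices that contains \(I(y)\).

Draw \(\theta\) uniformly from \([0,1]^m\), and fix the random seed of the method.
Proximal calls say nothing about \(\theta\). We answer a gradient call at \(y\) by
revealing coordinates of \(\theta\) in two stages, as long as any remain hidden. First
reveal the hidden coordinate with the largest \(\theta_i-y_i\), and call this
difference \(t\). Then reveal every hidden coordinate with \(\theta_i-y_i>t-\omega\).
After this, all coordinates in \(I(y)\) are known.

Each stage only imposes separate upper bounds on the coordinates that stay hidden.
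By induction, given what has been revealed, these are independent and uniform on
known intervals \([0,u_i]\). After the first stage, \(u_i\leq y_i+t\). So the second
stage reveals \(\theta_i\) only if \(\theta_i>u_i-\omega\). The conditional probability
that this happens and \(\theta_i\geq1/2\) is zero if \(u_i<1/2\), and at most
\(2\omega\) otherwise. In expectation, each call thus reveals at most
\(1+2m\omega\leq2\) coordinates with \(\theta_i\geq1/2\).

After at most \(m/8\) calls, the expected number of hidden coordinates with
\(\theta_i\geq1/2\) is at least \(m/2-m/4=m/4\). Each of them has \(u_i\geq1/2\), and
hence conditional variance at least \(1/48\). Averaging over \(\theta\) and the seed,
\[
  \E\norm{\hat x-\xs}^2\geq\frac{\beta^2m}{192}=\frac1{64}\E\norm\xs^2 .
\]
So the claimed inequality holds for some \(\theta\neq0\).\qed

\section{Proof of Theorem~\ref{thm:polytope}}\label{sec:polytope}

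(i) Answer every proximal call with the projection onto the ball \(B\) of radius
\(R\) about the origin, with the same stopping convention as in
Section~\ref{sec:det}. By Proposition~\ref{prop:dt}(ii), there is \(f\in\cF_{0,L}\)
with a minimizer \(\xs\in B\) such that \(f(\hat x)-f(\xs)\geq LR^2/(3(T+1)^2)\). Let
\(C\) be the convex hull of \(\xs\) and the returned projections. It has at most
\(T+1\) vertices. Each returned point lies in \(C\subset B\), so it is also the
projection of its query onto \(C\). The method therefore behaves identically on
\((f,C)\), and \(\min_Cf=f(\xs)\).

(ii) Let \(\mu=\varepsilon/R^2\) and \(D=32\log V\). Apply \RLM{} from \(x^0=0\) to
\(f+\frac\mu2\norm\cdot^2\in\cF_{\mu,L+\mu}\) and the indicator \(g\) of \(C\). The
condition number is \(K\). Let \(N\) be the least power of two with
\(N\geq2DK^{1/6}\), and let \(n=\lceil8\log(8K^2)\rceil\).

The expected maximum of at most \(V\) centered Gaussian variables with variances at
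most \(R^2\) is at most \(R\sqrt{2\log V}\). In a phase with gap \(\Delta\), this gives
\[
  \E_\xi G^*(u+\sigma\xi)-G^*(u)\leq\sigma\E_\xi\max_{x\in C}\inner\xi x
  \leq\sigma R\sqrt{2\log V}=\frac14\sqrt{\varepsilon\Delta}.
\]
Thus \eqref{eq:H} holds whenever \(\Delta\geq\varepsilon/4\). Let \(\Delta_j'\) equal
\(\Delta_j\) if \(\Delta_j\geq\varepsilon/4\), and zero otherwise. Gaps never
increase, so Proposition~\ref{prop:phase} gives
\(\E\Delta_{j+1}'\leq\frac78\E\Delta_j'\). By \eqref{eq:init},
\(\Delta_0\leq2K^2\varepsilon\). Hence
\(\E\Delta_n\leq\varepsilon/4+e^{-n/8}\Delta_0\leq\varepsilon/2\), and
\[
  \E f(\hat x)-\min_Cf\leq\E\Delta_n+\frac{\mu R^2}2\leq\varepsilon .
\]
Both \(J\) and \(D\) are \(\cO(\log(KV))\). By Proposition~\ref{prop:phase}, each phase
makes \(\cO(K^{5/12}\log^3(KV))\) calls, and there are \(\cO(\log K)\) phases.\qed

\section{Conclusion}\label{sec:conclusion}

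For regularizers with few degrees of freedom that are accessed through a proximal
oracle, the high-dimensional complexity of composite optimization depends on
whether randomness is allowed. Among deterministic methods, \ITEM{} remains optimal
up to logarithmic factors in the total number of calls. A randomized method that
uses \ITEM{} as a subroutine needs polynomially fewer calls when
\(D\leq\kappa^{1/2-c}\). The same phenomenon occurs for the \(T^{-2}\) rate over
polytopes with few vertices.

We determined the randomized gradient complexity up to logarithmic factors, but not
the randomized total complexity. For \(D=1\), its exponent lies in \([1/3,5/12]\), and
we do not claim that \(5/12\) is optimal. The method also needs function values and a
bound \(D\), and it projects onto polyhedra with up to \(N\) constraints, a cost that
the oracle model does not count. Closing the gap and removing these requirements
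are open problems.

\end{document}
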